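# Sharp adaptive estimation of linear functionals in Hilbert scales

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate a linear functional from indirect observations in white noise of intensity $\varepsilon$. The operator $A$ satisfies $\|Au\|\asymp\|u\|_{-a}$ in a Hilbert scale and need not commute with the generator of the scale. Let $W$ be a ball of smoothness $\mu>-a$ on which the functional is bounded, and let $\omega_W$ be the modulus of continuity. We show that, among estimates whose risk at the origin is at most $\rho^2$, the smallest maximal risk over $W$ is
$$(1+o(1))\,\omega_W^2\Big(2\varepsilon\sqrt{\ln(\omega_W(\varepsilon)/\rho)}\Big)\qquad\text{as }\ \omega_W(\varepsilon)/\rho\to\infty .$$
A single estimator attains this value on all such balls. The convergence is uniform in the functional, in the radius, and in $\mu$ from compact subsets of $(-a,\infty)$. The result extends to ellipsoids whose weights satisfy a two-sided doubling condition, and to sufficiently finely discretized observations.

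*Key words and phrases.* Adaptive estimation, discretization, exact constants, Hilbert scales, inverse problems, linear functionals, modulus of continuity.

## 1 Introduction

Let $X$ be a real separable Hilbert space and $A:X\to X$ an injective bounded linear operator. An unknown element $x$ is accessible through the random variables
$$y_\varepsilon(\phi)=\langle Ax,\phi\rangle+\varepsilon\xi(\phi),\qquad \phi\in X, \tag{1}$$
where $\xi$ is a centered Gaussian process with $\mathbb E\,\xi(\phi)\xi(\phi')=\langle\phi,\phi'\rangle$. The quantity to be estimated is $\ell_f(x)=\langle f,x\rangle$. The risk of an estimate $\hat\ell$ over a solution set $W$ is
$$\mathcal R[\hat\ell;W]=\sup_{x\in W}\mathbb E_x|\hat\ell-\ell_f(x)|^2 .$$
For convex symmetric $W$ the minimax risk has the order $\omega_W^2(\varepsilon)$, where
$$\omega_W(t)=\sup\{\ell_f(x):\ x\in W,\ \|Ax\|\le t\}; \tag{2}$$
see Ibragimov and Has'minskii (1984) and Donoho (1994). One estimate usually cannot attain this order on several sets at once (Lepskii (1990), Efromovich and Low (1994), Brown and Low (1996)), although there are exceptions (Cai and Low (2003)).

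Goldenshluger and Pereverzev (2000) studied adaptation to the balls $W_\mu(M)=\{x:\|x\|_\mu\le M\}$ of a Hilbert scale $\{X_r\}$, for operators with degree of ill-posedness $a$. Their Theorem 4.1 assumes $f\in X_\nu$ with $\nu<a$. It bounds the risk of an adaptive estimate by a multiple of
$$(\varepsilon^2\ln\varepsilon^{-1})^{(\mu+\nu)/(\mu+a)},\qquad -\nu<\mu\le 2s+a, \tag{3}$$
where $s$ is a design parameter. For the necessity of the logarithm they refer to results on the identity and on some convolution operators. Goldenshluger and Pereverzev (2003) adapt also to the smoothness of $f$ and of the noise covariance, again within a logarithmic factor. Rates and oracle inequalities in related models were obtained by Laurent, Ludeña and Prieur (2008), Butucea and Comte (2009), Breunig and Johannes (2016) and Golubev (2020).

Two lines of work are closest to ours. Cai and Low (2005) treat arbitrary linear functionals and express the cost of adaptation, up to constant factors, through moduli of continuity between pairs of sets. Their theory covers pairs and finite nested families of convex sets, and further families under regularity conditions. Exact constants were found by Lepski and Spokoiny (1997), Tsybakov (1998), and Klemelä and Tsybakov (2001, 2004). These authors discovered that the constant comes from an optimal recovery problem with a logarithmically inflated noise level. They estimate a function or its derivatives at a point, from direct data or from a Riesz transform, by means of dilated optimal kernels. For general $A$ and $f$ there is no such dilation structure.

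The aim of this paper is to obtain the exact constant in an abstract Hilbert scale. We assume that $\|Au\|\asymp\|u\|_{-a}$ and that $f$ belongs to some space of the scale. For each $\rho>0$ we construct an estimate $\hat\ell_\rho$ whose risk at the origin is at most $\rho^2$. On every ball of smoothness $\mu>-a$ on which $\ell_f$ is bounded, it attains the value displayed in the abstract (Theorem 4.1). No estimate obeying the same constraint does asymptotically better on any one of these balls (Theorem 4.2). The bounds are non-asymptotic and uniform in $f$, and the modulus need not behave like a power. They also hold for an infinite-dimensional family of ellipsoids with doubling weights. When $\omega_W(\varepsilon)/\rho$ stays bounded, the comparison with other estimates is up to a constant factor only.

As a consequence, (3) holds with no upper limit on $\mu$, and for each fixed $f$ the risk is of smaller order than (3). To our knowledge, exact adaptive constants were not previously known for general operators and representers in a Hilbert scale.

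The lower bound follows a known argument, so the main contribution is the upper bound. It rests on two properties of a family of Tikhonov-type estimates. They can be made exactly unbiased at low frequencies at a negligible cost (Lemma 3.2). Their entropy has a dimension-free bound even for non-diagonal $A$ (Lemma 3.3).

Section 2 states the assumptions, and Section 3 studies the linear estimates. Section 4 contains the adaptive estimator and the proof of its optimality. Section 5 deals with finitely many observations.

## 2 Formulation and assumptions

Let $L\ge\lambda_0I$, $\lambda_0>0$, be a self-adjoint operator in $X$. It generates the Hilbert scale $\{X_r\}_{r\in\mathbb R}$ with the norms $\|u\|_r=\|L^ru\|$.

**Assumption 1** *There are $a\ge0$ and $0<d\le D$ such that*
$$d\|u\|_{-a}\le\|Au\|\le D\|u\|_{-a},\qquad u\in X .$$

Thus $A$ extends to $X_{-a}$. Goldenshluger and Pereverzev (2000) require $\|Au\|_r\asymp\|u\|_{r-a}$ for all $r$. We need only the case $r=0$.

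**Assumption 2** *The representer $f\ne0$ belongs to $X_\nu$ for some $\nu\in\mathbb R$.*

The index $\nu$ enters neither the estimator nor the main bounds.

Let $0<\beta\le\gamma<\infty$. Consider weights $w:(0,\infty)\to(0,\infty)$ for which $p(\lambda)=\lambda^aw(\lambda)$ is nondecreasing and
$$2^\beta\le p(2\lambda)/p(\lambda)\le2^\gamma,\qquad\lambda>0. \tag{4}$$
We denote by $\mathcal W(\beta,\gamma)$ the collection of the corresponding ellipsoids
$$W=\{x\in X_{-a}:\ \|w(L)x\|\le1\}$$
on which $\ell_f$ is bounded, that is, for which $\|w(L)^{-1}f\|<\infty$. The ball $W_\mu(M)$ has the weight $\lambda^\mu/M$. It belongs to $\mathcal W(\beta,\gamma)$ for every $M>0$ if $\beta\le\mu+a\le\gamma$ and $f\in X_{-\mu}$.

**Example 1** (a) Let $\{X_r\}$ be the Sobolev scale in $L_2(\mathbb R)$, and let $Ax=k\cdot L^{-a}x$ with a measurable function $k$ such that $d\le|k|\le D$. This is deconvolution with a spatially varying noise level. Assumption 1 holds without any smoothness of $k$.

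(b) Let $L\ge I$ and $\|Au\|\asymp\|e^{-L}u\|$, so that the problem is severely ill-posed. Assumption 1 holds with $a=1$ in the scale generated by $e^L$. In that scale the set $\{\|L^\mu x\|\le M\}$, $\mu\ge0$, has the weight $\max\{1,\ln\lambda\}^\mu/M$, and (4) holds with $\beta=1$, $\gamma=1+\mu$.

Every solution set contains the origin. An estimate with a small risk over one of them therefore satisfies
$$\mathbb E_0|\hat\ell|^2\le\rho^2 \tag{5}$$
with a small $\rho$. We shall see that this constraint alone accounts for the cost of adaptation. Put
$$\kappa_W=2\sqrt{1+\ln_+(\omega_W(\varepsilon)/\rho)},\qquad \psi_W=\max\{\rho,\ \omega_W(\kappa_W\varepsilon)\}, \tag{6}$$
where $\ln_+=\max\{\ln,0\}$. One natural choice is $\rho=\varepsilon$. Another is $\rho=\omega_{W_0}(\varepsilon)$ for a preferred set $W_0$, in which case $\psi_{W_0}^2$ has the order of the minimax risk over $W_0$.

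All constructions and proofs use the normalized variables
$$u=\frac D\varepsilon L^{-a}x,\qquad B=\frac1DAL^a,\qquad g=\frac{\varepsilon}{D\rho}L^af,\qquad h=\frac{D}{\varepsilon p},\qquad q=\frac dD .$$
With $y=y_\varepsilon/\varepsilon$ we have
$$y(\phi)=\langle Bu,\phi\rangle+\xi(\phi),\qquad q\|u\|\le\|Bu\|\le\|u\|,\qquad \ell(u):=\langle g,u\rangle=\ell_f(x)/\rho .$$
The set $W$ becomes $U=\{h(L)v:\|v\|\le1\}$. The function $h$ is positive and nonincreasing, the operator $h(L)$ is bounded, and $h(L)g\in X$. The normalized modulus is
$$\omega(t)=\sup\{\ell(u):u\in U,\ \|Bu\|\le t\}=\omega_W(\varepsilon t)/\rho .$$
It is positive, finite and nondecreasing, and $\omega(t)/t$ is nonincreasing. The supremum is attained, by weak compactness of the unit ball.

## 3 Regularized inverse estimators

Throughout this section Assumptions 1 and 2 hold and $W\in\mathcal W(\beta,\gamma)$. The linear estimate $y(\phi)$ has variance $\|\phi\|^2$, and its maximal bias over $U$ is
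$$b(\phi)=\|h(L)(g-B^*\phi)\| .$$
Let $P_N=\mathbf 1_{(0,N)}(L)$, with the conventions $P_\infty=I$ and $h(\infty)=0$. For $z>0$ put
$$N(z)=\sup\{N>0:\ \|P_Ng\|\le z\}\in[\lambda_0,\infty].$$

**Lemma 3.1** *Let $z,t>0$. Then*

*(i) $\|P_{N(z)}g\|\le z$;*

*(ii) if $zt>\omega(t)$, then $h(N(z))\le\omega(t)/z$;*

*(iii) if $h(N)\le t$, then $\|h(L)(I-P_N)g\|\le\omega(t)$.*

**Proof** Part (i) follows by monotone convergence. Let $h_t=\min\{h,t\}$. If $\|v\|\le1$, then $u=h_t(L)v$ lies in $U$ and $\|Bu\|\le t$. Hence
$$\|h_t(L)g\|\le\omega(t),$$
which gives (iii). In (ii) we may assume $N(z)<\infty$. Letting $N\downarrow N(z)$, we get $\|\mathbf 1_{(0,N(z)]}(L)g\|\ge z$. As $h_t$ is nonincreasing, it follows that $z\min\{h(N(z)),t\}\le\omega(t)$. The minimum cannot equal $t$, and (ii) follows. □

Fix $0<\underline N\le\overline N\le\infty$ such that $\bar g:=P_{\overline N}\,g\in X$. Write $P=P_{\underline N}$ and $\overline P=P_{\overline N}$. Let $\mathcal H(\underline N,\overline N)$ be the set of nonincreasing functions $H:(0,\infty)\to[0,1]$ that equal $1$ on $(0,\underline N)$ and $0$ on $[\overline N,\infty)$.

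The operator $S=I-B^*B$ has norm at most $1-q^2$. Put $R=q^{-2}\|\bar g\|$. If $\|e\|\le R$, then $\|\bar g+Se\|\le R$. Therefore
$$F_H(e)=H(L)(\bar g+Se)$$
is a contraction of the ball $\{\|e\|\le R\}$ into itself. Let $e_H$ be its fixed point and set $\phi_H=Be_H$. Then $\|\phi_H\|\le R$, and the fixed point equation reads
$$(I-H(L))e_H=H(L)\overline P(g-B^*\phi_H). \tag{7}$$
Applying $P$ gives $P(g-B^*\phi_H)=0$. Thus $y(\phi_H)$ is unbiased at frequencies below $\underline N$, and
$$b(\phi_H)\le\|h(L)(I-P)g\|+h(\underline N)\|\phi_H\|. \tag{8}$$

The next lemma shows that, for suitable cut-offs, this family nearly solves the optimal recovery problem for $W$. The duality in its proof and the optimality of Tikhonov's method are classical; see Melkman and Micchelli (1979), Li (1982) and Donoho (1994). The additional point is that the constraint at low frequencies costs little.

**Lemma 3.2** *Let $t>0$, $N'\le\overline N$, and $\underline N=2^{-n}N'$ with an integer $n\ge0$. Then*
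$$\inf_{H\in\mathcal H(\underline N,\overline N)}\{b(\phi_H)+t\|\phi_H\|\}\le\Big(1+\frac{h(\overline N)}t\Big)^2\omega^*,$$
*where $\omega^*=(1+q^{-2}4^{-\beta n})\,\omega(t)+q^{-1}t\,\|P_{N'}g\|$.*

**Proof** *Step 1.* Let $V$ be the range of $h(L)$. We claim that
$$u\in V,\quad\|h(L)^{-1}(I-P)u\|\le1,\quad\|Bu\|\le t\quad\Longrightarrow\quad\ell(u)\le\omega^*. \tag{9}$$
Every such $u$ satisfies $\|u\|\le t/q$.

Suppose first that $h(N')>t$. By (4), $h(\underline N)\ge2^{\beta n}t$, so that $\|h(L)^{-1}Pu\|\le q^{-1}2^{-\beta n}$. Hence $\|h(L)^{-1}u\|\le1+q^{-2}4^{-\beta n}$. Dividing $u$ by this number, we obtain $\ell(u)\le(1+q^{-2}4^{-\beta n})\omega(t)$.

Suppose next that $h(N')\le t$. Since $N'\ge\underline N$, Lemma 3.1(iii) gives
$$\ell(u)\le\|P_{N'}g\|\,\|u\|+\|h(L)(I-P_{N'})g\|\le q^{-1}t\|P_{N'}g\|+\omega(t).$$
This proves (9).

*Step 2.* Embed $V$ into $X\times X$, equipped with the maximum of the two norms, by $u\mapsto(h(L)^{-1}(I-P)u,\ Bu/t)$. By (9) and the Hahn–Banach theorem there are $v,\phi^0\in X$ such that $\|v\|+t\|\phi^0\|\le\omega^*$ and
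$$\ell(u)=\langle v,h(L)^{-1}(I-P)u\rangle+\langle\phi^0,Bu\rangle,\qquad u\in V .$$
This identity says that $h(L)(g-B^*\phi^0)=(I-P)v$. Thus $\phi^0$ lies in the affine set $\mathcal F=\{\phi:P(g-B^*\phi)=0\}$, and
$$b(\phi^0)+t\|\phi^0\|\le\omega^*. \tag{10}$$

*Step 3.* Put $\tilde b(\phi)=\|h(L)(g-\overline PB^*\phi)\|$. Then
$$|b(\phi)-\tilde b(\phi)|\le\|h(L)(I-\overline P)B^*\phi\|\le h(\overline N)\|\phi\|. \tag{11}$$
For $\alpha>0$ let $H_\alpha\in\mathcal H(\underline N,\overline N)$ be equal to $h^2/(h^2+\alpha)$ on $[\underline N,\overline N)$. Write $e_\alpha$, $\phi_\alpha$ for the corresponding elements, and $r_\alpha=\overline P(g-B^*\phi_\alpha)$. By (7), $\phi_\alpha\in\mathcal F$ and $\alpha(I-P)e_\alpha=h(L)^2r_\alpha$.

The derivative of the convex function $\tilde b^2(\phi)+\alpha\|\phi\|^2$ at $\phi_\alpha$, in a direction $\eta$ with $PB^*\eta=0$, equals
$$2\langle\alpha e_\alpha-h(L)^2r_\alpha,B^*\eta\rangle=2\alpha\langle Pe_\alpha,B^*\eta\rangle=0 .$$
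So $\phi_\alpha$ minimizes this function on $\mathcal F$. For $0<\theta<1$ and $\alpha=t^2\theta/(1-\theta)$ we conclude that
$$\big(\tilde b(\phi_\alpha)+t\|\phi_\alpha\|\big)^2\le\frac{\tilde b^2(\phi_\alpha)}\theta+\frac{t^2\|\phi_\alpha\|^2}{1-\theta}\le\frac{\tilde b^2(\phi^0)}\theta+\frac{t^2\|\phi^0\|^2}{1-\theta}.$$
The infimum of the right-hand side over $\theta$ is $(\tilde b(\phi^0)+t\|\phi^0\|)^2$. Applying (11) to $\phi_\alpha$ and to $\phi^0$, and then (10), completes the proof. □

Let $\Phi=\Phi(\underline N,\overline N)$ be a fixed countable dense subset of $\{\phi_H:H\in\mathcal H(\underline N,\overline N)\}$. Since $b$ is continuous, the infimum in Lemma 3.2 may be taken over $\Phi$.

To control the noise on $\Phi$ we use three standard facts, in which $c$ is an absolute constant.

(F1) For any probability measure $Q$ on $\mathbb R$ and $0<\eta\le1$, the class of nonincreasing functions with values in $[0,1]$ contains an $\eta$-net in $L_2(Q)$ with at most $e^{c/\eta}$ elements (van der Vaart and Wellner (1996), Theorem 2.7.5).

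(F2) Suppose that a countable set $\Phi\subset\{\|\phi\|\le R\}$ can be covered by $\mathcal N(\eta)$ balls of radius $\eta R$, $0<\eta\le 1$. Then $\mathbb E\sup_\Phi|\xi(\phi)|\le cR\,(1+\int_0^1\sqrt{\ln\mathcal N(\eta)}\,d\eta)$ (Dudley's bound; ibid., Corollary 2.2.8).

(F3) If a closed set in $\mathbb R^k$ has standard Gaussian measure at least $1/2$, then its closed $r$-neighborhood has measure at least $1-e^{-r^2/2}$ (Borell (1975)).

**Lemma 3.3** *Let $m=2\,\mathbb E\sup_{\phi\in\Phi}|\xi(\phi)|$. Then $m\le cq^{-2}R$ with an absolute constant $c$, and*
$$\mathbb P\Big\{\sup_{\phi\in\Phi}\big(|\xi(\phi)|-r\|\phi\|\big)>m\Big\}\le e^{-r^2/2},\qquad r\ge0. \tag{12}$$

**Proof** We may assume $R>0$. Let $\mathcal N(\eta)$ be the least number of balls of radius $\eta R$, with centers of norm at most $R$, that cover $\{e_H\}$. Then $\mathcal N(1)=1$.

Let $e$ be a center of such a covering. If $\|e_H-e\|\le\eta R$, then
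$$\|e_H-F_H(e)\|=\|F_H(e_H)-F_H(e)\|\le(1-q^2)\eta R .$$
Here $F_H(e)=H(L)v$, where $v=\bar g+Se$ does not depend on $H$ and $\|v\|\le R$. Apply (F1) to the normalized spectral measure of $v$. It shows that $\{H(L)v\}$ is covered by $\exp(2c/(q^2\eta))$ balls of radius $q^2\eta R/2$, with centers of norm at most $R$. Consequently
$$\ln\mathcal N\big((1-q^2/2)\eta\big)\le\ln\mathcal N(\eta)+\frac{2c}{q^2\eta}.$$
Iterating from $\eta=1$ and summing a geometric series, we get $\ln\mathcal N(\eta)\le4cq^{-4}/\eta$. Since $\|B\|\le1$, the bound on $m$ follows from (F2).

It suffices to prove (12) with the supremum taken over a finite subset of $\Phi$. On such a subset $\xi(\phi)=\langle Z,\phi\rangle$, where $Z$ is a standard Gaussian vector in its span. By Markov's inequality the set $\{z:\max_\phi|\langle z,\phi\rangle|\le m\}$ has measure at least $1/2$. On its $r$-neighborhood, $|\langle z,\phi\rangle|\le m+r\|\phi\|$ for all $\phi$ in the subset. Now apply (F3). □

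## 4 Adaptive estimator

For $j=0,1,\dots$ put
$$\kappa_j=2\sqrt{1+j\ln2},\qquad\tau_j=\kappa_j^{1/6},\qquad t_j=\kappa_j+2\tau_j^5,\qquad n_j=\big\lceil\sqrt{\ln\kappa_j}\,\big\rceil,\qquad z_j=q^22^j,$$
$$\overline N_j=N(z_j),\qquad N_j'=N(z_j\tau_j^{-2}),\qquad\underline N_j=2^{-n_j}N_j' .$$
Let $\Phi_j=\Phi(\underline N_j,\overline N_j)$, and let $m_j$ be the corresponding number from Lemma 3.3. We also use the spectral cut-off estimate $y(\chi_j)$, where
$$\chi_j=B(B^*B)^{-1}P_{\overline N_j}\,g .$$
By Lemmas 3.1(i) and 3.3,
$$\|\phi\|\le2^j\ \ (\phi\in\Phi_j),\qquad\|\chi_j\|\le2^j,\qquad m_j\le cq^{-2}2^j,\qquad b(\chi_j)=\|h(L)(I-P_{\overline N_j})g\|. \tag{13}$$

Define the intervals $J_j=[J_j^-,J_j^+]$ by
$$\begin{aligned}
J_j^-&=\min\Big\{y(\chi_j),\ \sup_{\phi\in\Phi_j}\big[y(\phi)-t_j\|\phi\|\big]-m_j\Big\},\\
J_j^+&=\max\Big\{y(\chi_j),\ \inf_{\phi\in\Phi_j}\big[y(\phi)+t_j\|\phi\|\big]+m_j\Big\}.
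\end{aligned} \tag{14}$$
Each $J_j$ contains $y(\chi_j)$ and so is nonempty. Start from $T_{-1}=0$, and let $T_j$ be the point of $J_j$ nearest to $T_{j-1}$. The adaptive estimate of $\ell_f(x)$ is
$$\hat\ell_\rho=\rho\,\limsup_{j\to\infty}T_j,$$
with the value $0$ if the upper limit is infinite.

The estimate depends on $A,L,a,d,D,f,\varepsilon$ and $\rho$, but not on $W$, $\beta$ or $\gamma$. We do not discuss its numerical implementation. Thresholds growing with the variance go back to Lepskii (1990), and their formulation through intervals to Goldenshluger and Nemirovski (1997). Successive correction of a running estimate is also used by Belomestny and Spokoiny (2007).

**Theorem 4.1** *Let Assumptions 1 and 2 hold, and let $\varepsilon,\rho>0$. Then $\hat\ell_\rho$ satisfies (5). For all $0<\beta\le\gamma<\infty$ and all $W\in\mathcal W(\beta,\gamma)$,*
$$\mathcal R[\hat\ell_\rho;W]\le\Big(1+Ce^{-\beta\sqrt{\ln\kappa_W}}\Big)\psi_W^2, \tag{15}$$
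*where $\kappa_W,\psi_W$ are given by (6), and $C$ depends on $\beta$, $\gamma$ and $d/D$ only.*

**Proof** The letter $C$ denotes constants depending only on $\beta,\gamma,q$. The point $T_j$ lies between $T_{j-1}$ and any given point of $J_j$. Hence, for every real $v$,
$$|T_j-v|\le\max\{|T_{j-1}-v|,\ \operatorname{dist}(v,J_j)\}. \tag{16}$$

*Step 1: the noise and the risk at the origin.* Put $\theta_j=\kappa_j+\tau_j^5$ and
$$\Delta_j=\Big(\sup_{\phi\in\Phi_j}\big[|\xi(\phi)|-\theta_j\|\phi\|\big]-m_j\Big)_+,\qquad\Delta=\sup_j\Delta_j .$$
By (12) and (13), $\mathbb P\{\Delta_j>2^jr\}\le e^{-(\theta_j+r)^2/2}$ for $r\ge0$. Integration gives $\mathbb E\Delta_j^2\le2\cdot4^je^{-\theta_j^2/2}$. We have
$$\theta_j^2/2\ge\kappa_j^2/2+\kappa_j,\qquad e^{-\kappa_j^2/2}=e^{-2}4^{-j},\qquad \kappa_j\ge\sqrt{j+1}.$$
Therefore
$$\mathbb E\Delta^2\le2e^{-2}\sum_{j\ge0}e^{-\sqrt{j+1}}\le4e^{-2}<1. \tag{17}$$
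If $u=0$, then $\operatorname{dist}(0,J_j)\le\Delta_j$. By (16), $|T_j|\le\Delta$ for all $j$, which proves (5).

*Step 2: the level corresponding to $W$.* Fix $W$ and $u\in U$. Write
$$\kappa=\kappa_W,\qquad\tau=\kappa^{1/6},\qquad\psi=\psi_W/\rho=\max\{1,\omega(\kappa)\}.$$
We have $\max\{1,\omega(1)\}=e^{\kappa^2/4-1}$ and $\omega(1)\le\omega(\kappa)\le\kappa\omega(1)$. Since $\kappa\ge2$, this gives
$$\kappa/2\le e^{\kappa^2/4-1}\le\psi\le\kappa e^{\kappa^2/4-1}. \tag{18}$$
Let $j_0$ be the least $j\ge0$ with $z_j\ge\psi\tau^{-5}$. By (18), $z_0\le1\le2\psi\tau^{-5}$. So, whether or not $j_0=0$,
$$\psi\tau^{-5}\le z_{j_0}\le2\psi\tau^{-5}. \tag{19}$$
Taking logarithms in (18) and (19), we find $|\kappa_{j_0}^2-\kappa^2|\le4\ln(2q^{-2}\kappa)$. Hence
$$|\kappa_{j_0}-\kappa|\le C,\qquad C^{-1}\tau\le\tau_{j_0}\le C\tau,\qquad t_{j_0}\le(1+C/\tau)\kappa. \tag{20}$$

For $j\ge j_0$ we have $z_j\kappa\ge\psi\tau>\omega(\kappa)$. Lemma 3.1(ii), (iii) with $t=\kappa$ give $h(\overline N_j)\le\tau^5=\kappa/\tau$ and $b(\chi_j)\le\psi$. Thus
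$$\operatorname{dist}(\ell(u),J_j)\le|y(\chi_j)-\ell(u)|\le\psi+|\xi(\chi_j)|,\qquad j\ge j_0. \tag{21}$$

Put $\delta=\tau^{-1}+4^{-\beta n_{j_0}}$ and apply Lemma 3.2 at level $j_0$ with $t=\kappa$. Since
$$\kappa\|P_{N'_{j_0}}g\|\le\kappa z_{j_0}\tau_{j_0}^{-2}\le C\psi/\tau,$$
there is a nonrandom $\phi_*\in\Phi_{j_0}$ with $b(\phi_*)+\kappa\|\phi_*\|\le(1+C\delta)\psi$. By (13), (19) and (20),
$$b(\phi_*)+t_{j_0}\|\phi_*\|+m_{j_0}\le(1+C\delta)\psi .$$
The interval $J_{j_0}$ lies in the convex hull of the points $y(\chi_{j_0})$ and $y(\phi_*)\pm(t_{j_0}\|\phi_*\|+m_{j_0})$. Therefore, whatever the value of $T_{j_0-1}$,
$$|T_{j_0}-\ell(u)|\le(1+C\delta)\psi+|\xi(\phi_*)|+|\xi(\chi_{j_0})|. \tag{22}$$

*Step 3: the higher levels.* Let $j=j_0+i$ with $i\ge0$. Then $\kappa_j^2=\kappa_{j_0}^2+4i\ln2\le2^i\kappa_{j_0}^2$, so $\tau_j^3\le C\tau^32^{i/4}$. The definition of $n_j$ gives $2^{\gamma n_j}\le C\tau_j$. Using (19), we obtain
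$$2^{\gamma n_j}\,\frac{\psi\tau_j^2}{z_j}\le C\tau^82^{-3i/4}.$$
Let $j_1$ be the least index with $2^{j_1-j_0}\ge C_1\tau^4$. In view of (20), we can choose $C_1=C_1(\gamma,q)\ge1$ so that
$$2^{\gamma n_j}\,\frac{\psi\tau_j^2}{z_j}\le\frac13\min\{\tau,\tau_{j_0}\}^5,\qquad j>j_1 .$$
For these $j$ we have, in particular, $z_j\tau_j^{-2}\kappa>\psi$. Lemma 3.1(ii) and (4) now give
$$h(\underline N_j)\le2^{\gamma n_j}h(N_j')\le\tfrac13\min\{\tau,\tau_j\}^5\le\kappa .$$
By (8) and Lemma 3.1(iii),
$$b(\phi)\le\psi+\tfrac13\tau_j^5\|\phi\|,\qquad\phi\in\Phi_j,\quad j>j_1. \tag{23}$$
Since $t_j=\theta_j+\tau_j^5$, it follows that $|y(\phi)-\ell(u)|\le\psi+t_j\|\phi\|+m_j+\Delta$ for all $\phi\in\Phi_j$. By (14),
$$\operatorname{dist}(\ell(u),J_j)\le\psi+\Delta,\qquad j>j_1. \tag{24}$$

*Step 4: conclusion.* Start from (22) and iterate (16), using (21) for $j\le j_1$ and (24) for $j>j_1$. For all $j\ge j_0$ we get
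$$|T_j-\ell(u)|\le(1+C\delta)\psi+|\xi(\phi_*)|+\sum_{k=j_0}^{j_1}|\xi(\chi_k)|+\Delta .$$
Almost surely, the same bound holds for $|\hat\ell_\rho/\rho-\ell(u)|$. By (13) and (17)–(19), the $L_2(\mathbb P)$-norm of the random terms is at most
$$2^{j_0}+2^{j_1+1}+1\le C\tau^42^{j_0}\le C\psi/\tau .$$
Thus $\mathcal R[\hat\ell_\rho;W]\le(1+C\delta)\psi_W^2$. Finally, (20) gives $n_{j_0}\ge\sqrt{\ln\kappa}-C$, whence $\delta\le Ce^{-\beta\sqrt{\ln\kappa}}$. □

**Remark 4.1** Apart from its last sentence, the proof uses only the property $2^{\gamma n_j}\le C\tau_j$ of the integers $n_j$. If $\gamma$ is fixed in advance, one may take $n_j=\lfloor\gamma^{-1}\log_2\tau_j\rfloor$. The remainder in (15) then improves to $C(\kappa_W^{-1/6}+\kappa_W^{-\beta/(3\gamma)})$.

We now show that the leading term of (15) cannot be reduced for any $A$, $f$ or $W$. The proof is a non-asymptotic form of the change of measure used by Lepskii (1990) and Tsybakov (1998).

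**Theorem 4.2** *Let Assumptions 1 and 2 hold. There is an absolute constant $C$ such that, for every estimate $\tilde\ell$ satisfying (5) and every $W\in\mathcal W(\beta,\gamma)$,*
$$\mathcal R[\tilde\ell;W]\ge\big(1+C\kappa_W^{-1/2}\big)^{-1}\omega_W^2(\kappa_W\varepsilon).$$

**Proof** We use the normalized variables, so that $\mathbb E_0\tilde\ell^2\le1$, and write $\kappa=\kappa_W$.

Let $\kappa\ge9$ and $t=\kappa-2\sqrt\kappa$, so that $t\ge1$. Choose $u\in U$ with $\|Bu\|\le t$ and $\ell(u)=\omega(t)$. Since $\omega(t)\ge\omega(1)=e^{\kappa^2/4-1}$, the event $\mathcal A=\{|\tilde\ell|>\omega(t)/\kappa\}$ satisfies $\mathbb P_0(\mathcal A)\le\kappa^2e^{2-\kappa^2/2}$.

Under $\mathbb P_u$ we have $\ln(d\mathbb P_u/d\mathbb P_0)=\|Bu\|^2/2+\|Bu\|Z$ with $Z$ standard normal. On $\{Z\le\sqrt\kappa\}$ this is at most $(t+\sqrt\kappa)^2/2\le(\kappa^2-\kappa^{3/2})/2$. Hence
$$\mathbb P_u(\mathcal A)\le e^{-\kappa/2}+\kappa^2e^{2-\kappa^{3/2}/2}\le C/\kappa .$$
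Using $\omega(t)\ge(t/\kappa)\omega(\kappa)$, we obtain
$$\mathbb E_u|\tilde\ell-\ell(u)|^2\ge\mathbb P_u(\mathcal A^c)(1-1/\kappa)^2\omega^2(t)\ge(1-C\kappa^{-1/2})\,\omega^2(\kappa).$$
This proves the theorem when $\kappa$ exceeds an absolute constant.

For the remaining $\kappa$ take $u\in U$ with $\|Bu\|\le1$ and $\ell(u)=\omega(1)$. Any test between $u$ and $-u$, in particular the sign of $\tilde\ell$, has an error probability of at least $c_0=\mathbb P\{Z>1\}$ under one of the two hypotheses. So the risk is at least $c_0\omega^2(1)\ge c_0\kappa^{-2}\omega^2(\kappa)$, which suffices for bounded $\kappa$. □

Because $\omega_W$ is nondecreasing and $\omega_W(t)/t$ is nonincreasing, the two theorems give the asymptotic formula in the abstract. They also allow a comparison with an arbitrary estimate on all solution sets at once.

**Corollary 4.1** *Let Assumptions 1 and 2 hold. Let $\tilde\ell$ be any estimate with $\rho^2:=\mathbb E_0|\tilde\ell|^2\in(0,\infty)$. Then, with $C=C(\beta,\gamma,d/D)$,*
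$$\mathcal R[\hat\ell_\rho;W]\le\Big(1+Ce^{-\beta\sqrt{\ln\kappa_W}}\Big)\mathcal R[\tilde\ell;W]\qquad\text{for all }W\in\mathcal W(\beta,\gamma).$$

**Proof** Since $0\in W$, we have $\mathcal R[\tilde\ell;W]\ge\rho^2$. Together with Theorem 4.2 this gives $\psi_W^2\le(1+C\kappa_W^{-1/2})\mathcal R[\tilde\ell;W]$. Insert this in (15). □

Next we return to the setting of (3).

**Corollary 4.2** *Let Assumption 1 hold, let $0\ne f\in X_\nu$ with $\nu<a$, and take $\rho=\varepsilon$. For $\mu>-\nu$ and $M>0$ put $W=W_\mu(M)$ and $\vartheta=(a-\nu)/(\mu+a)$. Then, with $C=C(\mu+a,d/D)$,*
$$\mathcal R[\hat\ell_\varepsilon;W]\le C\Big[\|f\|_\nu^2M^{2\vartheta}(\kappa_W\varepsilon/d)^{2-2\vartheta}+\varepsilon^2\Big],\qquad\kappa_W^2\le4+4\ln_+\frac{\|f\|_\nu M^\vartheta}{d^{1-\vartheta}\varepsilon^{\vartheta}} .$$
*For fixed $f,\mu,M$ the risk is $o\big((\varepsilon^2\ln\varepsilon^{-1})^{(\mu+\nu)/(\mu+a)}\big)$ as $\varepsilon\to0$.*

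**Proof** The interpolation inequality $\|x\|_{-\nu}\le\|x\|_\mu^\vartheta\|x\|_{-a}^{1-\vartheta}$ gives $\omega_W(t)\le\|f\|_\nu M^\vartheta(t/d)^{1-\vartheta}$. Both bounds now follow from (6) and (15). Splitting $f$ at a finite frequency $N$ gives, in the same way,
$$\omega_W(t)\le\|P_Nf\|_a\,t/d+\|(I-P_N)f\|_\nu M^\vartheta(t/d)^{1-\vartheta}.$$
Letting $t\to0$ and then $N\to\infty$, we get $\omega_W(t)=o(t^{1-\vartheta})$. This proves the last assertion. □

**Example 2** Suppose that $W\in\mathcal W(\beta,\gamma)$ and $\omega_W(t)\sim Kt^{1-\vartheta}$ as $t\to0$, with $K>0$ and $0<\vartheta<1$. Theorems 4.1 and 4.2 with $\rho=\varepsilon$ give
$$\mathcal R[\hat\ell_\varepsilon;W]\sim K^2\big(4\vartheta\,\varepsilon^2\ln\varepsilon^{-1}\big)^{1-\vartheta}.$$
With $\rho=\varepsilon^{1-\eta}$, $0<\eta<\vartheta$, the lower bound changes only by the factor $(1-\eta/\vartheta)^{1-\vartheta}$. Hence any estimate with $\limsup_{\varepsilon\to0}\mathcal R[\tilde\ell;W]/\mathcal R[\hat\ell_\varepsilon;W]<1$ has risk at the origin exceeding $\varepsilon^{2-2\eta}$, for some $\eta>0$ and all small $\varepsilon$. A gain in the constant on $W$ is thus paid for by a power of $\varepsilon$ at the origin.

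**Remark 4.2** For non-diagonal operators, no estimate satisfies (15) in general with a constant independent of $\gamma$. To see this, take $X=\mathbb R^2$, $L=\operatorname{diag}(1,2)$, $a=0$, $Ax=(x_1+x_2,x_2)$, $\ell_f(x)=x_2$ and $\varepsilon=1$. Let $\rho\to0$ and put $k=2\sqrt{\ln(1/\rho)}$.

For $W=W_1(2k)$ we have $\omega_W(1)=1$ for large $k$. By homogeneity, $\psi_W\sim c_1k$ with $c_1=\omega_{W_1(2)}(1)<1$. For $W'=W_\mu(k)\in\mathcal W(1,\mu)$ with $2^{-\mu}k\le\rho$ we have $\psi_{W'}=\rho$.

Fix $\theta\in(c_1,1)$. The points $x=(0,\theta k)\in W$ and $x'=(\theta k,0)\in W'$ satisfy $\|A(x-x')\|=\theta k$. If the risk at $x'$ is $O(\rho^2)=O(e^{-k^2/2})$, the change of measure above gives $\mathbb P_x\{|\tilde\ell|>1\}\to0$. The risk at $x$ is then at least $(1-o(1))\theta^2k^2$, which contradicts (15) for $W$.

## 5 Discretization

Suppose now that (1) is observed only for orthonormal elements $\varphi_1,\dots,\varphi_n$. Let $Q_n$ be the orthogonal projector onto their span. Then
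$$y(Q_n\phi)=\sum_{i=1}^n\langle\phi,\varphi_i\rangle\,y(\varphi_i)$$
is available for every $\phi\in X$. Define $\hat\ell_{\rho,n}$ by replacing $y(\phi)$ and $y(\chi_j)$ in (14) with $y(Q_n\phi)$ and $y(Q_n\chi_j)$. All other quantities are unchanged.

**Theorem 5.1** *Let Assumptions 1 and 2 hold. The estimate $\hat\ell_{\rho,n}$ satisfies (5). It satisfies (15), with $C=C(\beta,\gamma,d/D)$, for every $W\in\mathcal W(\beta,\gamma)$ such that*
$$\sup_{x\in W}\|(I-Q_n)Ax\|\le\varepsilon. \tag{25}$$

**Proof** We have
$$y(Q_n\phi)=\langle Bu,\phi\rangle+\langle\zeta,\phi\rangle+\xi(Q_n\phi),\qquad\zeta=(Q_n-I)Bu .$$
The variable $\xi(Q_n\phi)$ is the conditional expectation of $\xi(\phi)$ given $\xi(\varphi_1),\dots,\xi(\varphi_n)$. By Jensen's inequality, $\mathbb E\sup_{\Phi_j}|\xi(Q_n\phi)|\le m_j/2$. Also $\|Q_n\phi\|\le\|\phi\|$. The proofs of (12) and (17) therefore apply to the process $\xi(Q_n\,\cdot)$. As $\zeta=0$ for $u=0$, this gives (5).

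For $u\in U$, condition (25) gives $\|\zeta\|\le1$, so each bias $b(\phi)$ increases by at most $\|\phi\|$. In (21) for $j\le j_1$ and in (22), this adds at most $2^{j_1}\le C\psi/\tau$. In (23) the coefficient of $\|\phi\|$ becomes $\frac13\tau_j^5+1$. This is at most $\tau_j^5$, because $\tau_j^5\ge2^{5/6}>3/2$. Hence (24) remains true, and Step 4 of the proof of Theorem 4.1 applies as before. □

To interpret (25), suppose that for some $r\in(0,\mu+a]$ the operator $A$ maps $X_{r-a}$ boundedly into $X_r$, and that $\|I-Q_n\|_{X_r\to X}=O(n^{-r})$. These are conditions of the type used by Goldenshluger and Pereverzev (2000, Section 5). Then (25) holds for $W_\mu(M)$ once $n$ exceeds a constant multiple of $(M/\varepsilon)^{1/r}$. Theorem 4.2 applies to estimates based on discretized data as well. With this many observations, the exact adaptive constant is therefore the same as with the complete data (1).
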